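# A square-root threshold for graph simplification and size-constrained submodular minimization under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Choosing $k$ out of $m$ arcs to explain a set of tree traces is a case of size-constrained submodular minimization. The minimum-norm base algorithm solves it for some budgets $k$. Bonchi et al. (2013) asked when these budgets cover a useful range, and how hard the problem is. We study both questions when the value of each arc is perturbed by independent Gaussian noise of fixed variance. The deciding quantity is the boundary $b(r)$, per $r$ arcs, of a partition into groups of at most $r$ arcs. If $b(r)=o(\sqrt{r\log\log r})$, then for any submodular function a typical budget is within constant distance of a solved one, and this growth rate is sharp. If the function is also integer-valued with bounded average marginals, the perturbed problem can be solved exactly in polynomial time for all but a vanishing expected fraction of the budgets. In contrast, let $s>1/2$, $\alpha>0$ and $b(r)=Kr^s$ with $K$ a large constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can guarantee to solve even one budget in $[\alpha m,(1-\alpha)m]$. Under the randomized exponential time hypothesis, $b(r)=K\sqrt r\log^5 r$ is already hard. Without noise, every $s>0$ is hard.

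**Keywords** Graph sparsification · Submodular minimization · Smoothed analysis · Minimum-norm base

## 1 Introduction

Bonchi et al. (2013) proposed simplifying a network according to the activity observed on it. Their problem, MAXCOVER, asks for $k$ arcs that keep as many activated nodes as possible reachable from the sources of their traces. For tree traces the objective is supermodular, so the minimum-norm base (MNB) method of Nagano et al. (2011) applies. It returns a chain of sets, each optimal for its own size.

The user has no control over these sizes, and the chain may consist of the empty set and the full set alone. Nevertheless, the chains in their experiments were rich enough to be useful. They left open what makes this happen, and what the complexity of the problem is for tree traces.

We address both questions by smoothed analysis. An adversary chooses the instance, and the value of each arc then receives independent Gaussian noise. Its standard deviation $\sigma$ is an arbitrarily small constant. No propagation model is assumed.

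The intuition comes from Imry and Ma (1975). A long gap in the chain means that many arcs enter together. A group of $r$ such arcs is tied to the others by the $b(r)$ activations that need arcs on both sides, and it is pulled away from them by noise of order $\sigma\sqrt r$. We show that comparing these two quantities locates both the limit of MNB and, up to logarithmic factors, the limit of all efficient algorithms.

- **Short gaps.** Let $b(r)=o(\sqrt{r\log\log r})$. For any supermodular objective, the expected fraction of budgets lying in gaps longer than $R$ tends to zero as $R\to\infty$, uniformly in $m$ (Theorem 2).
- **Sharpness.** There are tree traces with $b(r)=O(\sqrt{r\log\log r})$ for which, with probability 0.99, one gap contains 98% of the budgets (Theorem 3).
- **Exact solutions.** Let $b(r)=o(\sqrt{r\log\log r})$, and let the objective be integer-valued with bounded average marginals. Then MNB can be completed to a polynomial-time algorithm that finds the exact perturbed optimum for an expected $1-o(1)$ fraction of the budgets (Theorem 4).
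- **Hardness.** For $b(r)=O(r^s)$ with $s>1/2$, the perturbed problem is NP-hard under randomized reductions, even if the algorithm may choose any budget between $0.01m$ and $0.99m$. Under the randomized exponential time hypothesis (ETH), $b(r)=O(\sqrt r\log^5r)$ suffices (Theorem 1).

The constants in the negative results depend on $\sigma$. In the algorithmic result neither the noise nor the exceptional budgets can be dispensed with, under standard complexity assumptions (Theorem 1(c) and Corollary 1).

Sect. 2 discusses earlier work. Sect. 3 defines the problem and proves hardness. Sect. 4 analyzes MNB and its completion, and Sect. 5 lists open questions.

## 2 Related work

The link between the minimum-norm base and parametric minimization is due to Fujishige (2005). Nagano et al. (2011) used it for size constraints, and Hochbaum (2023) uses the same breakpoints for budgeted problems with a cut structure. Svitkina and Fleischer (2011) proved polynomial inapproximability in the worst-case oracle model. Smoothed analysis was introduced by Spielman and Teng (2004), and Rubinstein and Zhao (2021) study approximation ratios for random budgets. Our completion step combines the enumeration method of Lawler (1972) with an isolation argument in the style of Beier and Vöcking (2006).

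For cut functions, our model is the zero-temperature random field Ising model, and gaps are known as avalanches. The closest result is by Ding et al. (2024). They prove that avalanches have logarithmic size on the two-dimensional torus, and that a giant avalanche occurs in higher dimensions under weak noise. Their two-dimensional bound is much stronger than ours on that graph, but it rests on the correlation decay of Ding and Xia (2021), which is specific to the lattice. Our upper bounds need no geometry, symmetry or pairwise structure, and we also determine where computational hardness begins.

We borrow several ideas from this literature. Shifting the noise in a block and comparing the response with its boundary is the method of Aizenman and Wehr (1990). Gaining an iterated logarithm by using many scales appears in Chatterjee (2018) and Dario et al. (2021). Our gadget is a hierarchical model (cf. Bricmont and Kupiainen 1988), which we analyze by sign symmetry and Gaussian concentration, as in Ding and Zhuang (2024). Passing to the complement graph to turn maximum cuts into balanced minimum cuts is due to Garey et al. (1976).

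## 3 Problem definition

**Tree traces.** Let $A$ be the arc set of a directed graph, and $m=|A|$. In a tree trace, each non-source node is reached from the source by a unique *root path*. The *coverage* $C(X)$ of $X\subseteq A$ is the number of root paths contained in $X$, counted over all traces. It is supermodular (Bonchi et al. 2013, Theorem 2).

**General objectives.** We allow any supermodular $C:2^A\to\mathbb R$ with $C(\emptyset)=0$, given by an oracle. Thus the marginal $\partial_aC(X)=C(X\cup\{a\})-C(X)$ is nondecreasing in $X\subseteq A\setminus\{a\}$. The *load* of $a$ is $\max_X|\partial_aC(X)|$. For coverage, this is the number of root paths through $a$.

**Definition 1 (BOUNDARY)** The boundary of $U\subseteq A$ is $\beta(U)=C(A)-C(U)-C(A\setminus U)$.

The function $\beta$ is nonnegative and submodular, hence subadditive. For coverage, it counts the root paths that meet both $U$ and its complement.

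**Definition 2 (PROFILE)** The objective has *profile* $b$ if, for every integer $r\ge1$, the set $A$ has a partition into blocks of at most $r$ elements with
$$\sum_U\beta(U)\le \frac mr\,b(r).$$

For example, tree traces with bounded loads on a bounded-degree graph that excludes a fixed minor have profile $O(\sqrt r)$. This follows by recursive use of the separator theorem of Alon et al. (1990), since bounded loads imply root paths of bounded length.

For a vector $v$, write $v(X)=\sum_{a\in X}v_a$.

**Problem 1 (SMOOTHCOVER)** Let $h=\sigma g$, where $g$ is a standard Gaussian vector in $\mathbb R^A$. Given $C$, $h$ and a budget $k$, maximize
$$F(X)=C(X)+h(X)\quad\text{subject to }|X|=k.$$

For coverage and $\sigma=0$, this is MAXCOVER. For $\sigma>0$, adding a large constant to every $h_a$ changes no solution and gives MAXCOVER with an extra weighted one-arc trace on each arc. Algorithms read the bits of $h$ on demand. Logarithms in profiles are taken to be at least 1.

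We use two standard estimates. If $f$ is $\kappa$-Lipschitz, then
$$\Pr\big(|f(g)-\mathbb Ef(g)|>u\big)\le2e^{-u^2/(2\kappa^2)}.\tag{1}$$
Since $\mathbb Ee^{|g_a|}\le e^2$, every fixed set $W$ satisfies
$$\Pr\Big(\sum_{a\in W}|h_a|\ge t|W|\Big)\le e^{-(t/\sigma-2)|W|}.\tag{2}$$

### 3.1 Problem characterization

Fix $\alpha\in(0,1/2)$. Call a budget, or a set of that size, *central* if it lies in $[\alpha m,(1-\alpha)m]$. Call a set *optimal* if it maximizes $F$ among the sets of its size.

**Theorem 1** *In each case below there is a constant $K=K(\alpha,\sigma,\psi)$ such that the claim holds for tree-trace instances with all loads at most $K$ and profile $K\psi$.*

*(a) Let $\sigma>0$ and $\psi(r)=r^s$ with $1/2<s<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a central optimal set with probability at least $\alpha$ on every instance. The probability includes the noise.*

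*(b) Let $\sigma>0$ and $\psi(r)=\sqrt r\log^5r$. No such algorithm exists unless randomized ETH fails.*

*(c) Let $\sigma=0$ and $\psi(r)=r^s$ with $0<s<1$. Finding a central optimal set is NP-hard.*

We first encode cut functions by traces, then build a gadget that resists the noise, and finally reduce from MAXCUT.

#### 3.1.1 Cuts as traces

Let $\Gamma$ be a bipartite multigraph of bounded degree, whose vertices we call *sites*. Form a star network with an arc into the center for each left site and an arc out of the center for each right site. For each edge $ab$ of $\Gamma$, take two copies of the trace consisting of arc $a$ followed by arc $b$. If $\chi$ is the indicator of $X$, their coverage is
$$2\chi_a+2\chi_a\chi_b=3\chi_a+\chi_b-\mathbf 1[\chi_a\ne\chi_b].$$
Adding one-arc traces to equalize the linear terms gives $C(X)=\mu|X|-\operatorname{cut}_\Gamma(X)$. The loads are bounded, and $\beta=2\operatorname{cut}_\Gamma$.

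The term $\mu|X|$ does not affect optimality, so we work with
$$F(X)=h(X)-\operatorname{cut}_\Gamma(X).$$
Repeating every trace a constant number of times has the same effect as dividing $\sigma$ by that constant. By enlarging $K$, we may therefore assume that $\sigma\le1$ is as small as we like.

#### 3.1.2 Towers

Let $\psi$ be one of the functions in Theorem 1, or let $\psi(r)=\sqrt{r\log\log r}$. Choose powers of two $n_j=\Theta(\psi(2^j))$ with $n_0\ge2$ and $n_{j+1}\in\{n_j,2n_j\}$. This is possible because $\psi(2r)/\psi(r)$ tends to a limit in $(1,2)$. For the same reason,
$$\sum_{i\le j}n_i=O(n_j),\qquad\sum_{i\ge j}n_i2^{-i}=O(n_j2^{-j}).\tag{3}$$

A *tower* of height $\ell$ is a complete binary tree of *clusters*. A cluster at height $j$ has $n_j$ sites, half on each side of the bipartition. There are two kinds of edges.

- Each site of a parent cluster is joined to one site of the opposite side in each child. These edges are spread evenly over the child's sites.
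- Each cluster carries a bounded-degree bipartite expander. In a non-root cluster, every set $W$ of at most half the sites sends at least $6|W|$ edges to the rest of the cluster. Let $d$ bound the degrees of non-root sites. In the root we require $(d+5)|W|$ edges instead.

To obtain these expanders, take an explicit expander (see, e.g., Dinur 2007), form its bipartite double cover, join the two copies of each vertex, and repeat all edges a constant number of times.

The subtree $S_c$ of a cluster $c$ at height $j$ has $r_j=\Theta(2^j)$ sites. The tower has $M=r_\ell$ sites. Take the subtrees of height $j$ as blocks and all higher sites as singletons. By (3), this partition cuts $O(Mn_j/2^j)$ edges, so the tower has profile $O(\psi)$.

Given a set $Y$, the *color* of a cluster is the majority value of the indicator of $Y$ on it. Ties are decided by a fixed site. The sites that disagree with the color form the *minority*. Flipping minority sites preserves the color, and complementing $Y$ reverses it.

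For $Y\subseteq S_c$, let $f_c(Y)$ be $h(Y)$ minus the number of edges inside $S_c$ cut by $Y$. Let $V_c^y$ be the maximum of $f_c$ over sets that give $c$ color $y$. We omit the subscript for the root.

Put $\varepsilon=\alpha/6$. A cluster $c$ at height $j$ is *sound* if
$$|V_c^1-V_c^0|\le n_j/8\qquad\text{and}\qquad\sum_{a\in c}|h_a|\le\varepsilon n_j.$$
Let $B$ be the number of sites in or below unsound clusters, and let
$$\lambda_0=\tfrac18\min_{j\le\ell}n_j/r_j=\Theta(n_\ell/M).$$

**Lemma 1** *If $\psi(r)=\Omega(\sqrt{r\log\log r})$, then $\mathbb EB/M\to0$ as $\sigma\to0$, uniformly in $\ell$. If $\sigma=0$, then $B=0$ for every $\psi$.*

*Proof* Complementation gives $V_c^1(h)=h(S_c)+V_c^0(-h)$, so $V_c^1-V_c^0$ has mean zero. This settles the case $\sigma=0$. The difference is $2\sigma\sqrt{r_j}$-Lipschitz in $g$, and (1) gives
$$\Pr\big(|V_c^1-V_c^0|>u\big)\le2e^{-u^2/(8\sigma^2r_j)}.\tag{4}$$
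A union bound over the ancestors of a site, using (2) and (4), yields
$$\frac{\mathbb EB}M\le\sum_{j\ge0}\Big(2e^{-n_j^2/(512\sigma^2r_j)}+e^{-(\varepsilon/\sigma-2)n_j}\Big).$$
Since $n_j^2/r_j=\Omega(\log(j+2))$, the sum tends to zero with $\sigma$. □

**Lemma 2** *Let $|\lambda|\le\lambda_0$, and let $Y$ maximize $f(Y)-\lambda|Y|$ among the sets with root color $y$. Then the indicator of $Y$ differs from $y$ on at most $\varepsilon M+B$ sites.*

*Proof* Let $W$ be the minority of a cluster $c$. A site has at most four edges leaving its cluster, and $|\lambda|\le1$. Flipping $W$ therefore gains at least $(6-4-1)|W|-\sum_{a\in c}|h_a|$. By optimality, the minority of a sound cluster is at most an $\varepsilon$ fraction of it. The same holds for maximizers in a subtree with prescribed top color.

Suppose that a sound cluster $c$ at height $j$ has a sound parent of a different color. Replace $Y\cap S_c$ by a maximizer of $f_c(\cdot)-\lambda|\cdot|$ among the sets that give $c$ the parent's color. Inside $S_c$ we lose at most
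$$|V_c^1-V_c^0|+|\lambda|r_j\le n_j/4.$$
Of the $n_{j+1}$ edges between $c$ and its parent, at least a $1-2\varepsilon$ fraction were cut before, and at most a $2\varepsilon$ fraction are cut afterwards. This gains at least $(1-4\varepsilon)n_j>n_j/4$, a contradiction.

Hence every sound cluster whose ancestors are all sound has color $y$, and the bound follows. □

#### 3.1.3 The reduction

There is a constant $\gamma>0$ for which the following task is NP-hard: given a simple graph $H$ with $\nu$ vertices and $e(H)\ge1$ edges, find a cut within $\gamma e(H)$ of the maximum. The reduction from 3-SAT has quasi-linear size (Dinur 2007; Papadimitriou and Yannakakis 1991). Under randomized ETH (Impagliazzo et al. 2001), the task therefore has no randomized algorithm with running time $2^{O(\nu^{4/5})}$.

*Proof of Theorem 1* We may assume that $\nu$ is large. Take $N=\lceil2\nu/\alpha\rceil$ towers, so that $m=NM$, and identify $\nu$ of them with the vertices of $H$. In cases (a) and (b), let $\ell$ be minimal with $n_\ell\ge N^4\sqrt M$. In case (c), let it be minimal with $n_\ell\ge N^4$. Then $m$ is polynomial in $\nu$ in (a) and (c), and $m=2^{O(\nu^{4/5})}$ in (b).

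Let $w$ be the largest even integer not exceeding $n_\ell/N^2$. For each ordered pair of distinct towers, add $w/2$ edges from the left side of the first root to the right side of the second. On each side of each root, assign the ends of these edges to distinct sites by an independent uniform permutation. In case (c), use any fixed assignment.

Call this graph $\Gamma_0$. Obtain the instance $\Gamma_H$ by deleting the $w$ edges between every two towers that are adjacent in $H$. At most $n_\ell$ edges run between towers, so $\Gamma_H$ has profile $O(\psi)$: for $r<M$ use the partitions above, for $M\le r<m$ use whole towers, and for $r\ge m$ use one block.

For $y\in\{0,1\}^N$ and central $k$, let $\Psi_0(y,k)$ and $\Psi_H(y,k)$ be the maxima of $F$ on the two graphs, over sets of size $k$ with root colors $y$. Such sets exist because the roots contain $o(m)$ sites. Write $|y|$ for the number of ones in $y$. Call a root site *risky* if it belongs to a connected subset $W$ of its root with $\sum_{a\in W}|h_a|\ge|W|$.

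*Step 1: typical noise.* Index the towers by $i$. For small $\sigma>0$, the following events hold together with probability at least $1-\alpha/2$.

- (E1) $\sum_iB_i\le\varepsilon m$.
- (E2) $|V_i^1-V_i^0|\le n_\ell/N$ for all $i$.
- (E3) At most $\alpha m/2$ sites have $|h_a|>1$.
- (E4) At most $\gamma w\,e(H)/4$ deleted edges have a risky endpoint.
- (E5) $|\Psi_0(y,k)-\Psi_0(y',k)|\le\gamma w/4$ whenever $|y|=|y'|$ and $k$ is central.

Event (E1) follows from Lemma 1 and Markov's inequality, (E2) from (4), and (E3) from Markov's inequality. In a graph of bounded degree, a site lies in $e^{O(t)}$ connected sets of size $t$. By (2), its probability of being risky tends to zero with $\sigma$, and Markov's inequality gives (E4).

For (E5), the law of $\Gamma_0$ is invariant under permutations of the towers. Hence $\mathbb E\Psi_0(y,k)$ depends only on $|y|$ and $k$. The variable $\Psi_0(y,k)$ is $\sigma\sqrt m$-Lipschitz in $g$. It changes by at most 2 under a transposition in one of the permutations, whose total length is at most $m$. By (1) and Azuma's inequality, it deviates from its mean by more than $\gamma w/8$ with probability $e^{-\Omega(w^2/m)}=e^{-\Omega(N^3)}$. There are only $2^{O(N)}$ pairs $(y,k)$, so (E5) follows.

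For $\sigma=0$, events (E1)–(E4) hold trivially, and we verify (E5) in Step 3.

*Step 2: both colors are frequent.* Put $V_i=\max(V_i^0,V_i^1)$. We claim that, for every central $k$,
$$\max_{|X|=k}F(X)\ge\sum_iV_i-O(n_\ell).\tag{5}$$
Let $Y_i^y$ attain $V_i^y$. By Lemma 2 and (E1), the union of the $Y_i^0$ has size at most $2\varepsilon m$, and the union of the $Y_i^1$ has size at least $(1-2\varepsilon)m$. Change the first union into the second one site at a time, tower by tower, visiting clusters in preorder. Some intermediate set has size $k$.

At that point at most one tower $i$ is mixed. There the set $Z$ equals $Y_i^1$ on a prefix and $Y_i^0$ on the rest. Let $Z'$ be the opposite mixture. By (3), only $O(n_\ell)$ edges leave the prefix, so
$$f_i(Z)+f_i(Z')\ge V_i^0+V_i^1-O(n_\ell).$$
As $f_i(Z')\le V_i$, we get $f_i(Z)\ge\min(V_i^0,V_i^1)-O(n_\ell)$. Together with (E2) and the bound on the number of edges between towers, this proves (5).

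Now let $X$ be a central optimal set for $\Gamma_H$, with size $k$ and root colors $y$. Let $X_i$ be its part in tower $i$, and let $d_i$ count the sites there that disagree with $y_i$. Apply Lemma 2 with $\lambda=-\lambda_0$ if $y_i=0$, and with $\lambda=\lambda_0$ if $y_i=1$. Comparing $X_i$ with the maximizer in the lemma gives
$$f_i(X_i)+\lambda_0d_i\le V_i+\lambda_0(\varepsilon M+B_i).$$
Sum over $i$, and use $F(X)\le\sum_if_i(X_i)$ and (5). This gives $\sum_id_i\le2\varepsilon m+O(M)\le3\varepsilon m$. Hence $\big|k-M|y|\big|\le\alpha m/2$, and each color occurs at least $\alpha N/2\ge\nu$ times.

*Step 3: minority root sites are risky.* Consider a set attaining $\Psi_0(z,k)$ or $\Psi_H(z,k)$, for any $z$. Let $W$ be a connected component of the minority in a root. Flipping $W$ gains at least $(d+5)|W|$ inside the root. It loses at most $3|W|$ on other edges and at most $\sum_{a\in W}|h_a|$ in noise.

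Restore the size by flipping $|W|$ non-root sites with $|h_a|\le1$ in the opposite direction. Such sites exist by (E3), since $k$ is central and the roots contain $o(m)$ sites. This costs at most $(d+1)|W|$, and the root colors are unchanged. Optimality thus forces $\sum_{a\in W}|h_a|\ge|W|$, so every site of $W$ is risky.

Evaluate each of the two maximizers on the other graph. By (E4),
$$\big|\Psi_H(z,k)-\Psi_0(z,k)-w\operatorname{cut}_H(z)\big|\le\gamma w\,e(H)/4.\tag{6}$$
If $\sigma=0$, the maximizers have no minority root sites. Then $\Psi_0(z,k)$ depends only on $|z|$ and $k$, which gives (E5).

*Step 4: decoding.* By Step 2, there is a vector $y'$ with $|y'|=|y|$ that induces a maximum cut of $H$. Optimality of $X$ gives $\Psi_H(y,k)\ge\Psi_H(y',k)$. By (6) and (E5),
$$\operatorname{cut}_H(y)\ge\operatorname{cut}_H(y')-\gamma e(H).$$
Thus every central optimal set solves the MAXCUT task, which proves (c). In (a) and (b), the reduction draws the noise itself and succeeds with probability at least $\alpha/2$. Repeating it and keeping the best cut completes the proof. □

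Padding shows that individual budgets remain hard below the threshold.

**Corollary 1** *For each $\sigma>0$ there is a constant $K$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves the budget $\lfloor m/2\rfloor$ with probability at least $1/2$ on every tree-trace instance with loads at most $K$ and profile $K\sqrt r$.*

*Proof* Take the instance above with $s=0.6$, $\alpha=1/4$ and $m_0$ sites, and add $\lceil m_0^{1.1}\rceil$ isolated sites. The profile becomes $O(\sqrt r)$.

The following holds with high probability, in addition to the events of Step 1. Selecting exactly the isolated sites with positive noise leaves a central budget for the original instance. By (5), we come within $O(m_0^{0.6})$ of the unconstrained optimum. A solution whose original part is not central must go against the sign of the noise on at least $m_0/5$ isolated sites, which costs $\Omega(m_0^2/m_0^{1.1})=\Omega(m_0^{0.9})$. So the optimum restricts to a central optimal set of the original instance. □

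## 4 Algorithms

From now on $\sigma>0$.

### 4.1 Basic definitions

Let $x$ be the point of minimum Euclidean norm in the base polytope
$$\mathcal B(F)=\{v\in\mathbb R^A:\ v(X)\ge F(X)\text{ for all }X,\ v(A)=F(A)\}.$$
For a *price* $\lambda$, write $F_\lambda(X)=F(X)-\lambda|X|$. We use the following facts (Fujishige 2005; Nagano et al. 2011). The vector $x$ is computable in polynomial time. For every $\lambda$, the sets $\{a:x_a>\lambda\}$ and $\{a:x_a\ge\lambda\}$ are the smallest and the largest maximizer of $F_\lambda$. These sets are the *MNB solutions*, and each is optimal for its size.

The *layer* of $a$ is $L_a=\{e:x_e=x_a\}$. Consecutive MNB solutions differ by one layer, so the layer sizes are the gaps between solved budgets. Let
$$\pi(R)=\frac1m\sum_a\Pr(|L_a|>R).$$
This is the expected fraction of budgets in gaps longer than $R$, where each gap includes its upper endpoint.

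### 4.2 The gaps of the MNB algorithm

Write $\varphi$ for the standard normal density.

**Lemma 3** *For nonempty $U\subseteq A$, put*
$$Z_U=\frac{g(U)}{\sqrt{|U|}},\qquad D_U=\sum_{a\in U}\frac{|L_a\setminus U|}{|L_a|}.$$
*Then*
$$\mathbb E\left[\frac{D_U}{\varphi(Z_U)}\right]\le\frac{\beta(U)\sqrt{|U|}}\sigma.$$

*Proof* Since $\mathcal B(F)=\mathcal B(C)+h$, the vector $x-h$ is the projection of $-h$ onto $\mathcal B(C)$. Hence $x$ is Lipschitz in $h$, and
$$C(U)\le x(U)-h(U)\le C(A)-C(A\setminus U).\tag{7}$$
This interval has length $\beta(U)$.

Let $X=\{e:x_e>x_a\}$. Both $X$ and $X\cup L_a$ are maximizers at price $x_a$, so
$$x_a=\frac{C(X\cup L_a)-C(X)+h(L_a)}{|L_a|}.$$
Thus $x$ is affine on each of the finitely many sets where the ordered partition into layers is fixed. Almost everywhere, its Jacobian is the matrix $P$ that averages over layers.

Write $g=g^\perp+z\mathbf 1_U/\sqrt{|U|}$, where $z=Z_U$ is independent of $g^\perp$. For almost all $g^\perp$ and $z$,
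$$\frac d{dz}\big(h(U)-x(U)\big)=\frac\sigma{\sqrt{|U|}}\,\mathbf 1_U^{\mathsf T}(I-P)\mathbf 1_U=\frac{\sigma D_U}{\sqrt{|U|}}.$$
By (7), $\int_{\mathbb R}D_U\,dz\le\beta(U)\sqrt{|U|}/\sigma$. Averaging over $g^\perp$ proves the lemma. □

**Theorem 2** *Let $C$ be any supermodular function with profile $b$. For all integers $r\ge1$ and $q\ge2$,*
$$\pi(2r)\le\frac{b(r)}{\sigma\sqrt r},\qquad \pi(3\cdot2^q)\le\frac3{\sigma q\sqrt{\ln q}}\sum_{j=1}^q\frac{b(2^j)}{2^{j/2}}+\frac c{\sqrt q},$$
*where $c$ is an absolute constant. In particular, if $b(r)=o(\sqrt{r\log\log r})$, then $\pi(R)\to0$ as $R\to\infty$, uniformly over all objectives with profile $b$.*

*Proof* An element $a\in U$ with $|L_a|\ge2|U|$ contributes at least $1/2$ to $D_U$. Summing Lemma 3 over a partition from Definition 2, and using $\varphi<1/2$, gives the first bound.

For the second, put $R=3\cdot2^q$. We may assume $R<m$. For each $j\le q$, take a partition from Definition 2 with $r=2^j$. Merge blocks of size at most $r/2$ in pairs for as long as possible. If one such block remains, merge it with any other. All sizes now lie in $(r/2,3r/2]$, and the total boundary has not increased.

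Let $Z_{a,j}$ be $Z_U$ for the block containing $a$, and let $I_a$ be the indicator of $|L_a|>R$. Lemma 3 gives
$$\frac1m\sum_a\mathbb E\left[\frac{I_a}{\varphi(Z_{a,j})}\right]\le\frac{3\,b(2^j)}{\sigma2^{j/2}}.\tag{8}$$

Put $T=\sqrt{\ln q}$ and $\zeta(z)=\mathbf 1[|z|\le T]/\varphi(z)$. For a standard normal $Z$, we have $\mathbb E\zeta(Z)=2T$ and $\mathbb E\zeta(Z)^2=O(T\sqrt q)$.

For $i\le j$, the block sizes show that $Z_{a,i}$ and $Z_{a,j}$ have correlation at most $\sqrt{3\cdot2^{i-j}}$. Jointly Gaussian standard normals with correlation $\rho$ satisfy $\operatorname{Cov}(\zeta(Z),\zeta(Z'))\le|\rho|\operatorname{Var}\zeta(Z)$. This is Gebelein's inequality, which follows from the Hermite expansion. Therefore
$$S_a=\frac1q\sum_{j=1}^q\zeta(Z_{a,j})$$
has mean $2T$ and variance $O(T/\sqrt q)$. By Chebyshev's inequality, $\Pr(S_a<T)=O(1/\sqrt q)$. Hence
$$\mathbb EI_a\le\frac{\mathbb E[I_aS_a]}T+O(1/\sqrt q).$$
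Averaging over $a$ and applying (8) proves the second bound.

Finally, if $b(r)=o(\sqrt{r\log\log r})$, then $b(2^j)2^{-j/2}=o(\sqrt{\ln j})$, so this bound tends to zero. □

The growth rate in Theorem 2 cannot be improved.

**Theorem 3** *For all $\sigma>0$ and $\alpha\in(0,1/2)$, there are a constant $K$ and arbitrarily large tree-trace instances, with loads at most $K$ and profile $K\sqrt{r\log\log r}$, on which no MNB solution is central with probability at least $1-\alpha$.*

*Proof* Use a single tower with $\psi(r)=\sqrt{r\log\log r}$, and rescale so that $\sigma$ is small. The omitted term $\mu|X|$ only shifts all prices. By Lemma 1 and (4), with probability at least $1-\alpha$ we have $B\le\varepsilon M$ and $|V^1-V^0|<\lambda_0M/2$.

By Lemma 2, a maximizer at a price $|\lambda|\le\lambda_0$ has size at most $2\varepsilon M$ if its root color is 0, and at least $(1-2\varepsilon)M$ if its root color is 1.

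At price $\lambda_0$, a maximizer of color 1 would have value at most $V^1-\lambda_0(1-2\varepsilon)M$. A set attaining $V^0$ has value at least $V^0-2\varepsilon\lambda_0M$, which is larger. So the maximizers at $\lambda_0$ are small, and symmetrically those at $-\lambda_0$ are large. Since MNB solutions are nested, the remaining prices give no central solution either. □

### 4.3 Completing MNB to an exact algorithm

Bonchi et al. (2013) fill a gap greedily. We use the following algorithm instead, which we call RANKEDMNB.

1. Compute $x$, and let $\lambda$ be its $k$-th largest coordinate.
2. List the subsets of $A$ in nonincreasing order of $F_\lambda$.
3. Return the first listed set of size $k$.

The returned set is always optimal. By the method of Lawler (1972), each further set in the list costs at most $m$ supermodular maximizations with some elements forced in or out. So it suffices to bound the length of the list.

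**Theorem 4** *Fix $\sigma>0$, $J\ge1$ and a function $b(r)=o(\sqrt{r\log\log r})$. For every $\eta>0$ there is a constant $Q$ with the following property. For every integer-valued supermodular $C$ with profile $b$ and average load at most $J$, the expected number of budgets on which RANKEDMNB lists more than $Q$ sets is at most $\eta m$.*

*Consequently, stopping after $m$ sets gives a polynomial-time algorithm that never returns a suboptimal set and solves $(1-o(1))m$ budgets in expectation.*

*Proof* We may assume that $m$ is large, since the list has at most $2^m$ sets. Match each budget $k$ with the element of rank $k$ in $x$, breaking ties in a fixed way. The budget matched with $a$ uses the price $x_a$. Define the *defect* of a set $X$ as $\max F_{x_a}-F_{x_a}(X)$. We show that, typically, some set of the right size has defect $O(1/m)$, and that only $O(1)$ sets have such a small defect.

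By Theorem 2, choose $R$ with $\pi(R)\le\eta/4$. By (7), $|x_a-h_a|$ is at most the load of $a$. With $\Lambda=4(J+\sigma)/\eta$, the expected fraction of elements with $|x_a|\ge\Lambda$ is therefore at most $\eta/4$.

*Step 1: elements that can be decoupled.* Fix $r$ with $b(r)\le r/4$, take a partition from Definition 2, and order each block arbitrarily. For $e\in U$, let $P_e$ be its set of predecessors in $U$, and put
$$\tau_e=\partial_eC\big(P_e\cup(A\setminus U)\big)-\partial_eC(P_e).$$
These are nonnegative integers, and their sum over $U$ telescopes to $\beta(U)$. So at most $m/4$ elements have $\tau_e\ne0$.

Put $J'=4rJ$. The blocks containing an element of load above $J'$ cover at most $m/4$ elements. Hence at least $m/(2r)$ blocks have all loads at most $J'$ and contain an element with $\tau_e=0$. Choose one such element in each of these blocks.

Call such a block *armed* if all predecessors of its chosen element have noise above $\Lambda+J'$, and all successors have noise below $-\Lambda-J'$. These events are independent, and their probabilities are bounded below by a positive constant.

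At any price in $[-\Lambda,\Lambda]$, every maximizer contains the predecessors and omits the successors in every armed block. On sets of this form, supermodularity and $\tau_e=0$ show that the chosen element $e$ has the constant marginal $\theta_e+h_e$, where $\theta_e=\partial_eC(P_e)$. Its noise therefore has no effect on which other elements are selected at these prices.

*Step 2: a solution of small defect.* Fix $a$, and let $D$ be the set of chosen elements of the armed blocks not containing $a$. With probability $1-o(1)$, we have $|D|=\Omega(m)$.

Condition on $D$ and on all noise outside $D$. The noise on $D$ remains independent Gaussian. By Step 1, the conditioning determines whether $|x_a|<\Lambda$, and if so it determines $x_a$. In that case, for any constant $T$, each $e\in D$ independently satisfies
$$x_a-T/m\le\theta_e+h_e<x_a\tag{9}$$
with probability $\Omega(T/m)$. The implied constant does not depend on $T$ once $m\ge T$. Choose $T$ so large that, with probability at least $1-\eta/4$, either $|x_a|\ge\Lambda$ or at least $R$ elements satisfy (9).

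Suppose that $|x_a|<\Lambda$, that $|L_a|\le R$, and that $R$ elements satisfy (9). The maximizer $\{e:x_e>x_a\}$ omits these elements, and it falls short of the budget by at most $R$. Adding the required number of them gives a set of the right size with defect at most $\delta=RT/m$.

*Step 3: few sets have small defect.* Put
$$\Delta_e(\lambda)=\max_{X\ni e}F_\lambda(X)-\max_{X\not\ni e}F_\lambda(X),$$
and call $e$ *undecided* if $|\Delta_e(x_a)|\le\delta$. Any two sets of defect at most $\delta$ agree on every element that is not undecided.

Fix $e\ne a$ and condition on all noise except $h_e$. Let $\lambda^{\mathrm{out}}$ and $\lambda^{\mathrm{in}}$ be the coordinates of $a$ in the minimum-norm bases of the problems with $e$ forced out and forced in. Neither depends on $h_e$.

If $x_e<x_a$, all maximizers at prices near $x_a$ omit $e$, so $x_a=\lambda^{\mathrm{out}}$. Likewise, $x_e>x_a$ implies $x_a=\lambda^{\mathrm{in}}$. At each of these two fixed prices, $\Delta_e$ equals $h_e$ plus a constant. Hence
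$$\Pr(e\notin L_a\text{ and }e\text{ is undecided})\le\frac{4\delta}{\sigma\sqrt{2\pi}}\le\frac{2\delta}\sigma.$$
By Markov's inequality, with probability at least $1-\eta/4$ there are at most $u=8RT/(\sigma\eta)$ undecided elements outside $L_a$.

We have excluded four events, each affecting an expected fraction at most $\eta/4$ of the budgets. For every other budget, the algorithm lists only sets of defect at most $\delta$, and there are at most $Q=2^{R+u}$ of these. □

## 5 Conclusions

Under Gaussian noise of fixed variance, boundaries of order $\sqrt{r\log\log r}$ mark the point at which MNB can start to miss long ranges of budgets. Below that order, integer objectives of bounded average load can be optimized exactly at almost every budget. A polylogarithmic factor above it, no efficient algorithm can be guaranteed to solve any central budget, assuming randomized ETH. Thus MNB with a short enumeration handles nearly every profile that any efficient method can.

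The results concern the perturbed objective, and the constant $Q$ that we obtain is far too large for practice. We do not claim that the datasets of Bonchi et al. (2013) satisfy our hypothesis, although Lemma 3 can be evaluated on any partition of a dataset.

Several questions remain. Can the sampling noise of the traces replace the Gaussian perturbation? Where between $\sqrt{r\log\log r}$ and $\sqrt r\log^5r$ does hardness begin? Can every budget be solved on perturbed planar instances, where the construction of Corollary 1 is not available?
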